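# A Short Proof of the Concave-Convex Ky Fan Minimax Inequality

Claude

*Autonomous unpublished manuscript*

Ruiz Galán proved a Ky Fan minimax inequality for a function on the square of a compact space. In its first variable the function is upper semicontinuous, and supinf-concave relative to all sufficiently large finite sets; in its second variable it is inf-diagonally convex. His argument depends on Sion's minimax theorem or, alternatively, on the Hahn–Banach theorem. We prove the same statement without any minimax, separation or fixed point theorem, by minimizing the sum of the coordinates over a closed set of exponential weights and taking one derivative.

*Keywords:* Ky Fan minimax inequality, supinf-concavity, inf-diagonal convexity, exponential weights.

*2020 Mathematics Subject Classification:* 49J35, 49K35, 26B25

## 1. Ky Fan inequalities, exponential weights

Given a nonempty set $X$ and a function $f:X\times X\longrightarrow\mathbb R$, we are concerned with the inequality

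$$\inf_{x\in X}f(x,x)\le\sup_{x\in X}\inf_{y\in X}f(x,y).\tag{KFI}$$

Some hypothesis is needed: for $f(x,y):=xy$ on $X:=\{-1,1\}$, the left side is $1$ and the right side is $-1$. K. Fan [5] established (KFI) when $X$ is a compact convex subset of a topological vector space and $f$ is upper semicontinuous in $x$ and quasi-convex in $y$. M. Ruiz Galán [11, Theorem 3.1] kept compactness and semicontinuity, but replaced the linear structure and quasi-convexity with two conditions on averages of values of $f$. His result is Theorem 3.1 below.

The proof in [11] uses compactness to pass to finitely many points $y_1,\dots,y_m$, and we retain that step. The difficulty is then to find suitable weights for these points. In [11] they come from Sion's theorem [12], applied to a convex hull in $\mathbb R^m$, and it is noted there that the finite dimensional Hahn–Banach theorem serves as well. Separation also underlies the brief proof of Fan's convexlike minimax theorem by Borwein and Zhuang [3] and the more recent results of Bachir [1] on supinf-concave functions.

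Our argument is closest to a known proof of a different statement, Gordan's alternative [7]. We recall it only for comparison.

**Theorem 1.1.** *For $\mathbf a_1,\dots,\mathbf a_m\in\mathbb R^n$, either some convex combination of the $\mathbf a_j$ vanishes, or some $\mathbf s\in\mathbb R^n$ satisfies $\langle\mathbf a_j,\mathbf s\rangle<0$ for all $j$.*

In [2, §2.2] this is proved by finding approximate critical points of $\log\sum_j\exp\langle\mathbf a_j,\mathbf s\rangle$ through a variational principle, and then passing to a limit. Exponential weights were also used by Rogers [10] to construct martingale measures, and by Freund and Schapire [6] to prove von Neumann's minimax theorem [13]. Deriving minimax theorems by minimizing an auxiliary function and differentiating is the method of Nikaidô [9], recently simplified by Calder [4].

The exponential device is therefore classical. The point of this note is that, if one passes to the closure of the set of weights *before* differentiating, it applies directly to an infinite and possibly unbounded family of vectors, with no variational principle and no estimate. This is analogous to choosing a shortest vector in an orbit closure, as in the theory of Kempf and Ness [8].

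Section 2 contains the two definitions that we need. In Section 3 we state and prove the inequality, using none of the results cited above, and compare the proof with the earlier ones.

## 2. Two conditions on averages

For $m\ge1$ we write $\Delta_m$ for the set of vectors $\mathbf t=(t_1,\dots,t_m)$ with nonnegative coordinates of sum $1$. The terminology below is that of [11, §2].

**Definition 2.1.** Let $X$ and $Y$ be nonempty sets. A function $f:X\times Y\longrightarrow\mathbb R$ is *supinf-concave* on its first variable if

$$\inf_{y\in Y}\sum_{i=1}^n s_if(x_i,y)\le\sup_{x\in X}\inf_{y\in Y}f(x,y)$$

for all $n\ge1$, $\mathbf s\in\Delta_n$ and $x_1,\dots,x_n\in X$. When $Y=X$, it is *inf-diagonally convex* on its second variable if

$$\inf_{x\in X}f(x,x)\le\sup_{x\in X}\sum_{j=1}^m t_jf(x,y_j)$$

for all $m\ge1$, $\mathbf t\in\Delta_m$ and $y_1,\dots,y_m\in X$.

Only values of $f$ are averaged, so $X$ needs no linear structure. The function $xy$ of Section 1 fails both conditions, as the weights $(1/2,1/2)$ show.

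## 3. The inequality and its proof

Recall that an infimum of upper semicontinuous functions is upper semicontinuous, and that such a function attains its supremum on a nonempty compact space. This justifies each "max" below.

**Theorem 3.1** (Ruiz Galán)**.** *Suppose that $X$ is a nonempty compact topological space, that $f:X\times X\longrightarrow\mathbb R$, and that $f(\cdot,y)$ is upper semicontinuous for every $y\in X$. Assume in addition that*

(i) *for some finite set $X_1\subset X$, the restriction of $f$ to $X\times X_0$ is supinf-concave on its first variable whenever $X_0$ is finite and nonempty and $X_1\subset X_0\subset X$, and*

(ii) *$f$ is inf-diagonally convex on its second variable.*

*Then*
$$\inf_{x\in X}f(x,x)\le\max_{x\in X}\inf_{y\in X}f(x,y).$$

**Proof.** Put $\alpha:=\inf_{x\in X}f(x,x)$. We need a point common to the closed sets $\{x\in X: f(x,y)\ge\alpha\}$, $y\in X$, and by compactness it suffices to treat finitely many of them. So fix a nonempty finite set $\{y_1,\dots,y_m\}\subset X$, enlarged if necessary to contain $X_1$. We have to show that

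$$\alpha\le v:=\max_{x\in X}\min_{j=1,\dots,m}f(x,y_j).$$

Let $W$ be the closure in $\mathbb R^m$ of the set of all vectors $\mathbf w$ of the form

$$w_j=\exp\Big(\sum_{i=1}^n s_i\big(v-f(x_i,y_j)\big)\Big),\qquad j=1,\dots,m,\tag{1}$$

where $n\ge1$, $s_1,\dots,s_n>0$ and $x_1,\dots,x_n\in X$. By (i), applied with the weights $s_i/(s_1+\dots+s_n)$, at least one of the $m$ exponents in (1) is nonnegative. Hence $w_1+\dots+w_m\ge1$ on $W$. Since $W$ is a nonempty closed subset of $[0,\infty)^m$, this sum attains its minimum $\mu\ge1$ at some $\mathbf u\in W$.

Let $x\in X$ and $s>0$. Multiplying each coordinate $w_j$ by $e^{s(v-f(x,y_j))}$ just adds one term to the sum in (1), so this continuous operation maps $W$ into itself. The minimality of $\mathbf u$ gives

$$\sum_{j=1}^m u_j\,e^{s(v-f(x,y_j))}\ge\sum_{j=1}^m u_j\qquad\text{for all }s>0.$$

Equality holds at $s=0$, so the derivative of the left side at $0$ is nonnegative:

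$$\sum_{j=1}^m u_j\big(v-f(x,y_j)\big)\ge0 .$$

This is true for every $x\in X$. Therefore (ii), applied to $\mathbf t:=\mathbf u/\mu\in\Delta_m$, yields

$$\alpha\le\sup_{x\in X}\sum_{j=1}^m t_jf(x,y_j)\le v.\qquad\square$$

Let us compare this with the other ways of obtaining $\mathbf t$. Both routes mentioned in [11] leave its existence to a substantial theorem. The lighter one, separation, runs as follows. One forms the convex hull of the vectors $(f(x,y_j))_{j=1}^m$ and checks that it misses the open orthant $(v,\infty)^m$. One then needs a separation theorem valid for two convex sets at distance zero, and finally an argument for the sign of the separating functional. Above, a single minimization replaces the convex hull and the separation theorem, and the weights are nonnegative because they are limits of exponentials.

The iterative use of exponential weights in [6] requires bounded payoffs, an error estimate and the choice of a step size. None of these appears here. The first point matters, since under the hypotheses of Theorem 3.1 the functions $f(\cdot,y_j)$ need not be bounded below. No bound is needed because $\mathbf u$ is an exact minimizer, so we can differentiate for each $x$ separately.

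It is the closure in the definition of $W$ that provides this exact minimizer, and it cannot be omitted.

**Example 3.2.** Let $X:=\{0,1\}$ and $f(x,y):=y$. The hypotheses of Theorem 3.1 hold with $X_1=\emptyset$. For $y_1=0$ and $y_2=1$ we have $v=0$, and the vectors (1) are $(1,e^{-s})$, $s>0$. None of them has least coordinate sum. The minimizer in $W$ is $(1,0)$, which is the only $\mathbf t\in\Delta_2$ with $\sup_{x}\sum_jt_jf(x,y_j)\le v$. $\square$

We close by showing that Theorem 3.1 contains von Neumann's theorem. Any self-contained proof of it, including the one above, must therefore also prove the minimax theorem for matrices.

**Example 3.3.** Let $(a_{lj})$ be a real $k\times m$ matrix and put

$$\gamma:=\min_{\mathbf t\in\Delta_m}\max_{l=1,\dots,k}\sum_{j=1}^m a_{lj}t_j .$$

Taking for $\mathbf t$ a vertex of $\Delta_m$, we see that each column $j$ has an entry $a_{l(j)j}\ge\gamma$. Let $X$ be the disjoint union of $\Delta_k$ and $m$ isolated points $y_1,\dots,y_m$. Let $\pi:X\longrightarrow\Delta_k$ be the identity on $\Delta_k$ and send $y_j$ to the $l(j)$-th vertex. Define

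$$f(x,y):=\begin{cases}\sum_{l=1}^k\pi(x)_l\,a_{lj},&\text{if }y=y_j,\\[2pt] \gamma,&\text{if }y\in\Delta_k.\end{cases}$$

Then $X$ is compact, $f$ is continuous on its first variable, and $\inf_{x\in X}f(x,x)=\gamma$. Condition (i) holds with $X_1=\emptyset$, because

$$\sum_{i=1}^n s_if(x_i,\cdot)=f\Big(\sum_{i=1}^n s_i\pi(x_i),\cdot\Big)\qquad(\mathbf s\in\Delta_n).$$

Every convex combination of functions $f(\cdot,y)$ has the form $(1-\lambda)\gamma+\lambda\sum_jt_jf(\cdot,y_j)$, with $0\le\lambda\le1$ and $\mathbf t\in\Delta_m$. Its supremum is at least $\gamma$, so (ii) holds too. Theorem 3.1 now gives

$$\min_{\mathbf t\in\Delta_m}\max_{l=1,\dots,k}\sum_{j=1}^m a_{lj}t_j\le\max_{\mathbf p\in\Delta_k}\min_{j=1,\dots,m}\sum_{l=1}^k p_la_{lj},$$

which is the nontrivial half of von Neumann's equality. $\square$
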